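\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\FM}{F^{\mathcal{M}}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\GPT}{\mathrm{GPT}}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\refine}{refine}
\DeclareMathOperator{\Refiners}{Refiners}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}

\begin{document}

\title{\Large\bf Proving the Generalized Paige-Tarjan Algorithm Correct\\
by a Loop Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranzato and Tapparo's generalized Paige-Tarjan algorithm ($\GPT$) refines a model
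within a lattice $\cA$ of abstract models until it is stable for a set $F$ of
operators. Their main theorem assumes that $\cA$ satisfies the descending chain
condition and one of two completeness conditions. It states that $\GPT$ then
terminates and returns the abstraction of the forward $F$-complete shell of its
input. We give a short proof of this theorem, in its full generality, directly
from the definitions. Each completeness condition serves only to show that the
expected output is stable, and the loop can never step below a stable object.
Under the descending chain condition alone, the same argument shows that $\GPT$
returns the coarsest stable refinement of its input, and that this is the
abstraction of the shell exactly when that abstraction is stable.
\end{abstract}

\section{Introduction}

\paragraph*{Motivations.}
The algorithm $\PT$ of Paige and Tarjan~\cite{pt87} computes bisimulation
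equivalence by splitting the blocks of a state partition for as long as a splitter
exists. Ranzato and Tapparo~\cite{rt06} used abstract
interpretation~\cite{cc79} to extend it to a scheme $\GPT$, in which a lattice
$\cA$ of abstract models replaces the partitions and a set $F$ of operators
replaces the predecessor transformer. Their algorithms for stuttering equivalence,
simulation equivalence and reachability all rest on one correctness result,
\cite[Theorem~4.4]{rt06}. Its proof goes through an auxiliary sequence of abstract
domains and an induction with a long calculational step. Our aim is to show that
neither the sequence nor the calculation is needed.

\paragraph*{The GPT Algorithm.}
An object $b\in\cA$ stands for a family $\gamma(b)$ of sets of states, and
$\alpha(X)$ is the coarsest object whose family includes $X$. At each step, $\GPT$
applies an operator in $F$ to sets of the current family and obtains a set outside
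that family. It then moves to the coarsest object whose family includes both the
old sets and the new one. The expected output on input $a$ is $\alpha(K)$, where
the \emph{shell} $K$ is the closure of $\gamma(a)$ under intersections and under
$F$. Correctness is not automatic: every application of $\alpha$ may add further
sets, and $F$ is later applied to these too.

\paragraph*{A Closure Perspective of GPT.}
The intermediate families may thus leave $K$. The right bound for them is the
larger family $\gamma(\alpha(K))$. If this family is closed under $F$, neither $F$
nor $\alpha$ can lead out of it, and the algorithm cannot stop before it has all of
it. In~\cite{rt06} the closure of $\gamma(\alpha(K))$ under $F$ is a consequence of
the theorem. We prove it first, without looking at the algorithm, and derive the
theorem from it.

\paragraph*{Main Results.}
Assume that $\cA$ satisfies the descending chain condition. The state space and
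the set $F$ may be infinite, and the operators need not be monotone.
\begin{itemize}
\item[(1)] Under either completeness condition of~\cite{rt06}, every run of $\GPT$
terminates and returns $\alpha(K)$ (Theorem~\ref{main}). This is
\cite[Theorem~4.4]{rt06}, with the same hypotheses and conclusion. The whole proof
consists of Lemma~\ref{step} and three short paragraphs, and it uses no external
result.
\item[(2)] Without any completeness condition, every run returns the coarsest
stable refinement of the input. This is $\alpha(K)$ if and only if
$\gamma(\alpha(K))$ is closed under $F$ (Corollary~\ref{exact}).
\end{itemize}
The style of argument is classical. Section~\ref{related} credits its sources and
compares it with the earlier proof.

\section{Background}

This section only fixes definitions, which are those of~\cite{rt06}.

\subsection{Abstract Domains and Shells}

\paragraph{Abstract Domains.}
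Let $\Sigma$ be any set. A \emph{Moore family} is a family
$X\subseteq\wp(\Sigma)$ closed under arbitrary intersections, including the empty
intersection $\Sigma$. The least Moore family that includes
$Y\subseteq\wp(\Sigma)$ is denoted by $\cM(Y)$. As usual, we identify an abstract
domain of $\wp(\Sigma)$ with the Moore family of the sets that it represents, and
we write $\Abs$ for the set of these families. The precision order
$X\sqsubseteq Y$ of~\cite{rt06} is then $X\supseteq Y$. We use inclusions
throughout.

\paragraph{Forward Complete Shells.}
Let $F$ be any set of operators $f:\wp(\Sigma)^{\sharp(f)}\to\wp(\Sigma)$, with
arities $\sharp(f)\geq 0$. For $X\in\Abs$, let
\[
F(X)=\{f(\vec S)\mid f\in F,\ \vec S\in X^{\sharp(f)}\},
\qquad \FM(X)=\cM(F(X)).
\]
The domain $X$ is \emph{$F$-closed}, or \emph{forward $F$-complete}, if
$F(X)\subseteq X$. The family $\wp(\Sigma)$ is $F$-closed, and an intersection of
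$F$-closed Moore families is again one. Hence there is a least $F$-closed Moore
family that includes $X$. It is the \emph{forward $F$-complete shell} $\sS_F(X)$.

\subsection{Abstract Models and Completeness}

\paragraph{Galois Insertions.}
Abstract models range over a lattice $\langle\cA,\leq\rangle$, where $c\leq b$
means that $c$ refines $b$. This lattice is related to $\Abs$ by a Galois insertion
$(\alpha,\Abs_{\sqsupseteq},\cA_{\geq},\gamma)$. In other words,
$\alpha:\Abs\to\cA$ and $\gamma:\cA\to\Abs$ satisfy $\alpha(\gamma(b))=b$ and
\begin{equation}\label{adj}
X\subseteq\gamma(c)\iff c\leq\alpha(X)
\end{equation}
for all $b,c\in\cA$ and $X\in\Abs$. Taking $c=\alpha(X)$ gives
$X\subseteq\gamma(\alpha(X))$, and taking $X=\gamma(b)$ gives
\begin{equation}\label{ord}
\gamma(b)\subseteq\gamma(c)\iff c\leq b.
\end{equation}
The lattice $\cA$ satisfies the \emph{descending chain condition} (DCC) if it
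contains no infinite sequence $b_0>b_1>\cdots$.

\paragraph{Completeness.}
For a map $G:\Abs\to\Abs$, the abstraction $\cA$ is
\begin{itemize}
\item[--] \emph{backward complete} for $G$ if
$\alpha(G(X))=\alpha(G(\gamma(\alpha(X))))$ for all $X\in\Abs$;
\item[--] \emph{forward complete} for $G$ if
$G(\gamma(b))=\gamma(\alpha(G(\gamma(b))))$ for all $b\in\cA$.
\end{itemize}

\section{GPT: A Short Correctness Proof}

\subsection{The Algorithm}

For $b\in\cA$, $f\in F$ and $\vec S\in\wp(\Sigma)^{\sharp(f)}$, define
\begin{align*}
\refine_f(\vec S,b)&=\alpha\bigl(\cM(\gamma(b)\cup\{f(\vec S)\})\bigr),\\
\Refiners_f(b)&=\{\vec S\in\gamma(b)^{\sharp(f)}\mid\refine_f(\vec S,b)<b\}.
\end{align*}
The object $b$ is \emph{$F$-stable} if $\Refiners_f(b)=\varnothing$ for every
$f\in F$. The algorithm is the following nondeterministic loop.
\[
\begin{array}{|l|}
\hline
\textbf{input: } a\in\cA;\\
b:=a;\\
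\textbf{while } b \text{ is not $F$-stable } \textbf{do}\\
\qquad\textbf{choose } f\in F \text{ and } \vec S\in\Refiners_f(b);\\
\qquad b:=\refine_f(\vec S,b);\\
\textbf{endwhile}\\
\textbf{output: } b;\hspace{4.2cm}\GPT^{\cA}_F\\
\hline
\end{array}
\]

\begin{lemma}\label{step}
Let $b,c\in\cA$, $f\in F$ and $\vec S\in\wp(\Sigma)^{\sharp(f)}$.
\begin{itemize}
\item[{\rm (a)}] $c\leq\refine_f(\vec S,b)$ iff $c\leq b$ and
$f(\vec S)\in\gamma(c)$.
\item[{\rm (b)}] $b$ is $F$-stable iff $\gamma(b)$ is $F$-closed.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By~\eqref{adj}, the left side says that
$\cM(\gamma(b)\cup\{f(\vec S)\})\subseteq\gamma(c)$. Since $\gamma(c)$ is a Moore
family, $\cM$ can be omitted. Now apply~\eqref{ord}.

(b) Taking $c=\refine_f(\vec S,b)$ in (a) gives $\refine_f(\vec S,b)\leq b$. Taking
$c=b$ then shows that equality holds iff $f(\vec S)\in\gamma(b)$. So the refiners
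of $b$ for $f$ are the tuples in $\gamma(b)^{\sharp(f)}$ that $f$ maps outside
$\gamma(b)$.
\end{proof}

\subsection{Correctness}

\begin{theorem}[{\cite[Theorem~4.4]{rt06}}]\label{main}
Suppose that $\cA$ satisfies the DCC and is either
\begin{itemize}
\item[{\rm (i)}] backward complete for $\FM$, or
\item[{\rm (ii)}] forward complete for $\sS_F$.
\end{itemize}
Then, for every $a\in\cA$, every run of $\GPT^{\cA}_F$ on $a$ terminates and
returns $\alpha(\sS_F(\gamma(a)))$.
\end{theorem}
\begin{proof}
Let $K=\sS_F(\gamma(a))$ and $s=\alpha(K)$. Then
$\gamma(a)\subseteq K\subseteq\gamma(s)$, so $s\leq a$ by~\eqref{ord}.

\smallskip\noindent
(A) \emph{The family $\gamma(s)$ is $F$-closed.} Under (ii), it equals $K$. Under
(i), note that $\FM(K)\subseteq K\subseteq\gamma(s)$. By~\eqref{adj} and (i),
\[
s\leq\alpha(\FM(K))=\alpha(\FM(\gamma(s))),
\]
and \eqref{adj} turns this into $\FM(\gamma(s))\subseteq\gamma(s)$.

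\smallskip\noindent
(B) \emph{The loop maintains $s\leq b\leq a$.} This holds initially. If it holds
before a step, the chosen $\vec S$ has its components in
$\gamma(b)\subseteq\gamma(s)$, so $f(\vec S)\in\gamma(s)$ by (A).
Lemma~\ref{step}(a) and the definition of refiner give
$s\leq\refine_f(\vec S,b)<b\leq a$.

\smallskip\noindent
(C) \emph{The loop stops with $b=s$.} It stops by the DCC, because each step
strictly decreases $b$. On exit, $\gamma(b)$ is $F$-closed by Lemma~\ref{step}(b),
and it includes $\gamma(a)$ because $b\leq a$. Hence $K\subseteq\gamma(b)$, that
is, $b\leq s$ by~\eqref{adj}. Together with (B), this gives $b=s$.
\end{proof}

\subsection{GPT without Completeness}

The proof of the theorem is now complete. Since (i) and (ii) occur only in (A), it
also tells us what happens without them.

\begin{corollary}\label{exact}
Suppose that $\cA$ satisfies the DCC, and let $a\in\cA$ and
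$K=\sS_F(\gamma(a))$.
\begin{itemize}
\item[{\rm (1)}] Every run of $\GPT^{\cA}_F$ on $a$ terminates and returns the
greatest $F$-stable object $c\leq a$.
\item[{\rm (2)}] This output is $\alpha(K)$ iff $\gamma(\alpha(K))$ is $F$-closed.
\end{itemize}
\end{corollary}
\begin{proof}
(1) Each step strictly decreases $b$, so the run terminates, and its output is
$F$-stable and $\leq a$. Step (B) uses only that $s\leq a$ and that $\gamma(s)$ is
$F$-closed. By Lemma~\ref{step}(b), it therefore applies to any $F$-stable
$c\leq a$ in place of $s$, and shows that $c$ is below the output.

(2) If $\gamma(\alpha(K))$ is $F$-closed, then (B) and (C) apply unchanged.
Conversely, if $\alpha(K)$ is the output, it is $F$-stable, and we apply
Lemma~\ref{step}(b).
\end{proof}

Point (1) is \cite[Corollary~4.5]{rt06} with its completeness hypotheses removed.
It also covers any variant that restricts the choice of refiners but stops only at
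$F$-stable objects, such as the optimization in \cite[Section~4.3]{rt06}, because a
run of such a variant is a run of $\GPT$.

\section{Applications}

We apply Corollary~\ref{exact} to the two lattices of models used in~\cite{rt06}.
Here $\Sigma$ is finite, so both satisfy the DCC. Given a relation
$R\subseteq\Sigma\times\Sigma$, we write $\pre(S)$ and $\post(S)$ for the sets of
$R$-predecessors and $R$-successors of the states in $S$.

\subsection{Partitions}

Let $\cA$ be the lattice of partitions of $\Sigma$. The family $\gamma(P)$ consists
of all unions of blocks of $P$, and $\alpha(X)$ puts two states in the same block
when they belong to the same members of $X$. A step splits each block along
$f(\vec S)$. For $F=\{\pre\}$ this is the basic $\PT$ algorithm, and
Corollary~\ref{exact}(1) is its usual correctness statement.

The next two examples show that the DCC alone does not give the conclusion of
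Theorem~\ref{main}, and that conditions (i) and (ii) are not necessary for it. In
both, $\Sigma=\{1,2,3\}$ and $F=\{\post\}$. We abbreviate $\{2,3\}$ to $23$, and so
on.

\begin{example}
Let $R=\{(1,2),(2,3),(3,2)\}$ and take the input $\{123\}$. Since
$\post(123)=\post(23)=23$, the shell is $K=\{\varnothing,23,123\}$, and
$\alpha(K)=\{1,23\}$. The family $\gamma(\alpha(K))$ contains the set $1$ but not
the set $\post(1)=2$. Accordingly, $\GPT$ goes past $\alpha(K)$ and returns
$\{1,2,3\}$. \qed
\end{example}

\begin{example}
Let $R=\{(1,2),(2,3),(3,3)\}$. Every shell $K$ contains $123$, $\post(123)=23$ and
$\post(23)=3$. Thus $\gamma(\alpha(K))=\wp(\Sigma)$, which is $F$-closed, and
$\GPT$ returns $\alpha(K)$ on every input. Condition (ii) fails, since the input
$\{123\}$ has shell $\{\varnothing,3,23,123\}\neq\wp(\Sigma)$. Condition (i) fails
at $X=\{12,123\}$, where $\gamma(\alpha(X))=\{\varnothing,3,12,123\}$ and
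\[
\alpha(\FM(X))=\{1,23\}\neq\{1,2,3\}=\alpha(\FM(\gamma(\alpha(X)))).
\tag*{\qed}
\]
\end{example}

\subsection{Disjunctive Domains}

Let $\cA$ consist of the Moore families closed under arbitrary unions, with $\leq$
given by $\supseteq$. Here $\gamma$ is the inclusion map and $\alpha(X)$ is the
family of all unions of members of $X$. Suppose that every $f\in F$ is unary and
preserves arbitrary unions. For sets $S_i$ in a shell $K$ we have
$f(\bigcup_iS_i)=\bigcup_if(S_i)\in\alpha(K)$, so $\gamma(\alpha(K))$ is
$F$-closed. By Corollary~\ref{exact}(2), $\GPT$ returns $\alpha(K)$. The case
$F=\{\pre\}$ is the instance behind the simulation algorithm of
\cite[Section~5.2]{rt06}.

\section{Related Work}\label{related}

The algorithm and Theorem~\ref{main} are due to Ranzato and Tapparo. Their work
also has a conference version~\cite{rt05} and a journal version~\cite{rt08}. Our
numbering and comparison refer to the preprint~\cite{rt06}; we have not examined
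the proofs in the other two versions, and we know of no independent proof.

The proof in~\cite{rt06} first matches abstract with concrete refiners, which gives
our Lemma~\ref{step}(b). To the iterates $a_i$ it then attaches the domains
$X_i=\cM(\gamma(a_i)\cup F(\gamma(a_i)))$ and proves $\alpha(X_i)\geq\alpha(K)$ by
induction. The inductive step compares $\alpha(X_i)$ with $a_{i+1}$ and continues
with two chains of equalities and inequalities. These use the preservation of meets
by $\alpha$ and the completeness hypothesis. Finally, the last $X_i$ is identified
with the concretization of the output. Our proof uses the completeness hypothesis
at the same domain $K$, but once, before the run starts. This removes the domains
$X_i$, both chains and all reasoning about meets in $\cA$. What is left of the
induction is (B), which extends to any $\cA$ the invariant used in
\cite[Lemma~4.2]{rt06} for the identity abstraction.

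Bounding the iterates by a stable object is an old idea. Paige and
Tarjan~\cite{pt87} use it for partitions. Apt's Stabilization Lemma
\cite[Lemma~2.3]{apt00} uses it for iterations of finitely many monotone functions
on a poset, and is the model for Corollary~\ref{exact}(1). The reasoning in (A) is
also standard: a backward complete closure maps pre-fixpoints to pre-fixpoints, as
one reads off \cite[Lemma~5.1]{bggp18}. This fact is closely tied to Cousot and
Cousot's fixpoint transfer theorem \cite[Theorem~7.1.0.4]{cc79}, which is cited in
substance in~\cite{rt06} as the intuition for case (i). A proof along that route
has to express the shell as a fixpoint, identify the output of $\GPT$ with an
abstract fixpoint, apply the transfer theorem, and treat case (ii) separately. The
direct argument needs no fixpoint theorem and treats the two cases together from
(B) on. Lastly, Corollary~\ref{exact}(2) is the counterpart for $\GPT$ of Ranzato's
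characterization of fixpoint completeness by abstract inductive invariants
\cite[Lemma~3.7]{ran20}.

\section{Conclusion}

On a lattice of models with the DCC, $\GPT$ returns the coarsest stable refinement
of its input. The two completeness conditions of Ranzato and Tapparo are two ways
of ensuring that the abstraction of the shell is stable, and their theorem then
follows from the invariant $s\leq b\leq a$. For a new lattice of models with the
DCC, the one thing to check is that $\gamma(\alpha(K))$ is closed under the
operators.

\end{document}
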